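# Ego-Splitting without Ego-Nets: from Listing Triangles to Detecting Them

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ego-splitting finds overlapping clusters by partitioning the ego-net of every node and replacing the node with one *persona* per part. On a graph with $m$ edges the persona graph also has $m$ edges, but the ego-nets inspected along the way can have $\Theta(m^{3/2})$ edges in total. We ask whether this cost is necessary, and show that the answer depends on the local clustering algorithm.

For algorithms based on cuts or spectra it is not. We compute spectral sparsifiers of all ego-nets in total time $O(m^{1.407})$. More precisely, up to polylogarithmic factors this task is equivalent to deciding which edges lie in a triangle. For the label propagation algorithm with which ego-splitting was introduced, the cost is necessary: under the Strong Exponential Time Hypothesis, producing its persona graph takes time $m^{3/2-o(1)}$. This holds for a random node order, any tie-breaking rule, and any number of sweeps from two on.

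## KEYWORDS

Ego-nets; persona graph; spectral sparsification; fine-grained complexity.

## 1 INTRODUCTION

Communities that overlap in a network often come apart inside an *ego-net*, the subgraph induced by the neighbors of a node. The ego-splitting framework of Epasto, Lattanzi and Paes Leme [10] is built on this observation. It partitions each ego-net with a local algorithm $\mathcal A^\ell$, splits each node into one persona per part, and partitions the resulting persona graph with a global algorithm $\mathcal A^g$.

Even when both algorithms take linear time, the work bound of the framework is $O(m^{3/2})$ [10, Theorem 4.1]. An edge of an ego-net is a triangle of the graph, so writing down the ego-nets amounts to listing all triangles. Yet the persona graph records only $O(m)$ labels. *Can one build it without building the ego-nets?*

To see the difficulty, take two cliques of size $t$ that share a node $c$, and let $\mathcal A^\ell$ return connected components. The ego-nets have $\Theta(t^3)$ edges, while the persona graph is just two disjoint cliques. It is tempting to sparsify the graph first. But now add one edge between the cliques. No cut of the graph changes by more than a factor $1+1/(t-1)$, and still the two personas of $c$ merge. An edge can be negligible in the graph and essential in an ego-net, so each ego-net needs its own sparsifier.

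**Our Contribution.** We show that all these sparsifiers can be found at once, with polylogarithmically many calls to an algorithm that only reports which edges lie in a triangle (Theorem 4.1). The converse reduction is immediate, so the two problems are equivalent. This takes ego-splitting below $m^{3/2}$ for cut-based local algorithms, for exact $k$-edge-connected components with small $k$, and for constant-factor approximation of the Potts energy (Corollary 4.5). To our knowledge, among local clustering algorithms a matrix multiplication time bound was known only for connected components [16].

The experiments in [10] use label propagation, a local search heuristic for the Potts energy chosen in part for its scalability. We prove that it admits no polynomial speedup unless the Orthogonal Vectors hypothesis fails (Theorem 5.1). Thus, over all ego-nets and in the worst case, two sweeps of label propagation are polynomially harder than spectral sparsification. They are also harder than approximating the objective they are meant to optimize.

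## 2 RELATED WORK

The $O(m^{3/2})$ bound for constructing and clustering all ego-nets comes from Epasto et al. [9]. Triangles can be detected faster than they can be listed: the method of Alon, Yuster and Zwick [7] finds all edges in triangles in time $O(m^{2\omega/(\omega+1)})$, where $\omega$ is an achievable matrix multiplication exponent.

The closest work concerns connectivity in many induced subgraphs. Kratsch and Spinrad [14] gave subcubic algorithms for problems of this kind. Recently Nogler, Totschnig and Vassilevska Williams [16] computed the connected components of a family of induced subgraphs in matrix multiplication time. Auza and Lee [8] had shown that polylogarithmically many Boolean matrix-vector products find a spanning forest. We extend the result of [16] from components to all cuts and the whole spectrum.

Our algorithm samples edges by effective resistance [20] along the chain of regularized Laplacians of [12, 15]. Kapralov, Nouri, Sidford and Tardos [13] decode a linear sketch of a single graph in near-linear time by bucketing a resistance embedding, and we borrow that outline. Their sketch relies on cancellation in signed sums, which a Boolean triangle test does not provide. We instead cover the pairs of high resistance by a few bicliques whose sampled edges are everywhere sparse. Jambulapati, Li and Tian [11] sparsify a Laplacian in almost-linear time from matrix-vector products alone, with approximation factor $n^{o(1)}$.

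The Potts model for community detection that we consider is due to Ronhovde and Nussinov [18]. We know of no earlier lower bound for running its label propagation dynamics on all ego-nets. Our reduction starts from the gap construction of Abboud, Rubinstein and Williams [3], which rests on a protocol of Aaronson and Wigderson [1]. The new part is the control of the dynamics.

## 3 PERSONA GRAPH CONSTRUCTION PROBLEM

Let $G=(V,E)$ be a simple undirected graph with $V=\{1,\dots,n\}$, $m$ edges and no isolated nodes. Write $N_u$ for the set of neighbors of $u$, $d_u=|N_u|$, and $G_u=G[N_u]$ for the ego-net.

Given a partition of each $N_u$, the *persona graph* has a node $(u,C)$ for every part $C$ of $N_u$. Each edge $uv$ becomes an edge between $(u,C)$ and $(v,C')$, where $v\in C$ and $u\in C'$. The partitions and the persona graph determine each other in near-linear time, so we treat them as the same output.

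A reweighted subgraph $H$ of a graph with Laplacian $L$ is an *$\varepsilon$-sparsifier* if $(1-\varepsilon)L\preceq L_H\preceq(1+\varepsilon)L$. It preserves every cut and every degree within a factor $1\pm\varepsilon$.

For a constant $\alpha>0$, the *Potts energy* of a partition is the number of edges between parts plus $\alpha$ times the number of non-adjacent pairs within parts. The case $\alpha=1$ is correlation clustering.

The notation $\tilde O$ hides powers of $\log n$. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$.

### 3.1 Measuring the cost

The *All-Edges Triangle* problem asks which edges of a graph lie in a triangle. Let $\Delta\ge m$ be the time that some bounded-error algorithm needs for it on graphs with $3n$ nodes and at most $6m$ edges. By [7] we may take
$$\Delta=O\big(\min\{n^\omega,\ m^{2\omega/(\omega+1)}\}\big).$$
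With $\omega<2.372$ the exponent of $m$ is below $1.407$. The recently announced bound of $9/4$ on the matrix multiplication exponent [17] lowers it to $18/13+o(1)$. We use the algorithm as a black box, so any further improvement carries over.

## 4 SPARSIFYING ALL EGO-NETS

**Theorem 4.1.** *Let $0<\varepsilon<1$. In time $\tilde O(\Delta/\varepsilon^2)$ one can compute, w.h.p., an $\varepsilon$-sparsifier $H_u$ of every ego-net $G_u$, with $O(\varepsilon^{-2}d_u\log^2 n)$ edges. Conversely, any such family of sparsifiers solves All-Edges Triangle on $G$ in time linear in its size.*

### 4.1 Probing the ego-nets

Fix an edge set $F\subseteq E$, common to all egos, and a set $X_u\subseteq N_u$ for each $u$. For $v\in N_u$ let
$$W(u,v)=\{w\in X_u: vw\in F\}.$$
A *probe* determines which of the $2m$ sets $W(u,v)$ are nonempty.

A probe is one call to All-Edges Triangle. On the node set $V\times\{1,2,3\}$, join $(u,1)$ to $(v,2)$ if $v\in N_u$, join $(u,1)$ to $(w,3)$ if $w\in X_u$, and join $(v,2)$ to $(w,3)$ if $vw\in F$. The edge from $(u,1)$ to $(v,2)$ lies in a triangle exactly when $W(u,v)\neq\emptyset$. After standard error reduction, a probe costs $\tilde O(\Delta)$ and is correct w.h.p.

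The first lemma is the usual witness-sampling argument (compare [8, 19]).

**Lemma 4.2.** *Given an integer $k\ge1$, in time $\tilde O(k\Delta)$ one can w.h.p. mark a set of pairs $(u,v)$ that includes all those with $|W(u,v)|\le k$, and return $W(u,v)$ for every marked pair.*

*Proof.* In one trial, put each node into a set $Z$ independently with probability $1/(2k)$. For each bit position, probe with the nodes of $X_u\cap Z$ whose identifier has a 1 in that position. For a pair with $W=W(u,v)$, the answers spell the bitwise OR of the identifiers in $W\cap Z$. Call the trial a hit if this number is nonzero. Record the number if it is an element of $W$, which takes two lookups to check.

Run $O(k\log n)$ trials, and mark the pairs for which at most two thirds are hits. A hit has probability at most $1/2$ if $|W|\le k$, and at least $1-e^{-2}>5/6$ if $|W|>4k$. So w.h.p. all pairs of the first kind are marked and none of the second. If $|W|\le4k$ and $w\in W$, then $W\cap Z=\{w\}$ with probability at least $\frac1{2k}(1-\frac1{2k})^{4k}\ge\frac1{32k}$. Hence all of $W$ is recorded w.h.p. □

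Call a graph *$k$-sparse* if every node set $S$ spans at most $k|S|$ edges.

**Lemma 4.3.** *For each $u$, let $X_u,Y_u\subseteq N_u$ be disjoint, and let $B_u$ be the bipartite graph of the edges of $F$ between them. If every $B_u$ is $k$-sparse, then w.h.p. all of them can be listed in total time $\tilde O(k\Delta)$.*

*Proof.* Apply Lemma 4.2 with parameter $\lceil 4k\rceil$ to the sets $X_u$, reading the answers for $v\in Y_u$. Do the same with the sides exchanged. The average degree of $B_u$ is at most $2k$, so at least half of its nodes are marked. Record their edges and delete them from $X_u$ and $Y_u$. What remains is again $k$-sparse, and after $O(\log n)$ repetitions nothing remains. □

The next lemma supplies the sets $X_u$ and $Y_u$.

**Lemma 4.4.** *Given $f:U\to\mathbb R$ with $|U|\le n$, and $r>0$, one can find in time $\tilde O(|U|)$ a list of $O(\log n)$ pairs $(X,Y)$ of disjoint subsets of $U$ such that:*

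1. *for each listed pair, $|f(x)-f(y)|\ge r$ for all $x\in X$ and $y\in Y$;*
2. *any $x,y$ with $|f(x)-f(y)|\ge2r$ lie on opposite sides of some listed pair.*

*Proof.* Let $b(x)=\lfloor f(x)/r\rfloor$. For each $c\in\{0,1,2\}$, discard the points with $b(x)\equiv c\pmod3$ and group the others by $\lfloor(b(x)-c)/3\rfloor$. Values in one group differ by less than $2r$, and values in different groups differ by at least $r$. Number the nonempty groups consecutively. For each bit position, list the pair obtained by splitting the groups according to that bit of their number. This gives (1). Two points as in (2) both survive for some $c$, and they then lie in different groups. □

### 4.2 The algorithm

Fix an ego-net with Laplacian $L$, dropping $u$ from the notation. The nonzero eigenvalues of $L$ lie in $[n^{-2},n]$. For $j=0,\dots,J=\lceil3\log_2n\rceil$ put
$$\gamma_j=n2^{-j},\qquad K_j=L+\gamma_jI,\qquad R_j(e)=b_e^\top K_j^{-1}b_e,$$
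where $b_e=\chi_v-\chi_w$ for $e=vw$. Let $\delta=\varepsilon/2$, and let $\Lambda=C\delta^{-2}\log n$ for a large constant $C$. We use two known facts.

*Embedding* [20, Theorem 2]. Consider a connected graph with at most $n$ nodes, $m'$ edges, and weights between $n^{-O(1)}$ and $n^{O(1)}$. In time $\tilde O(m')$ one can compute points $z_v\in\mathbb R^D$, with $D=O(\log n)$, such that w.h.p. every $\|z_v-z_w\|_2^2$ is between $1/2$ and $3/2$ times the effective resistance between $v$ and $w$.

*Sampling* (matrix Bernstein inequality [21]). Keep each edge $e$ independently with probability $p_e\ge\min\{1,\Lambda R_j(e)\}$, and give it weight $1/p_e$. Then w.h.p. the resulting graph $H$ satisfies
$$-\delta K_j\preceq L_H-L\preceq\delta K_j.\tag{1}$$

The algorithm runs stages $j=0,\dots,J$ on all ego-nets in lockstep. Stage $j$ starts with a matrix $M_j$, the sum of a sparse Laplacian and a positive multiple $\gamma I$ of the identity, such that
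$$\tfrac12K_j\preceq M_j\preceq3K_j.\tag{2}$$
Initially $M_0=nI$.

- *Step 1:* View $M_j$ as a graph with an extra ground node, joined to every node by an edge of weight $\gamma$. Compute its embedding and scale it by $\sqrt{6D}$. Let $\rho(vw)=\|z_v-z_w\|_\infty^2$.
- *Step 2:* Define the *level* of an edge $e$ as the largest $i\ge0$ with $2^{-i}\ge\min\{1,\Lambda\rho(e)\}$. Levels are evaluated only for edges that have been found.
- *Step 3:* For $0\le i\le\log_2n$, draw $F_i\subseteq E$ by keeping each edge independently with probability $2^{-i}$. These samples are shared by all egos.
- *Step 4:* For each $i$ and each coordinate $f$ of the embedding, apply Lemma 4.4 with $r_i^2=2^{-i}/(8\Lambda)$. For each resulting pair $(X,Y)$, list the edges of $F_i$ between $X$ and $Y$. One application of Lemma 4.3 handles one such pair from every ego-net.
- *Step 5:* Put an edge listed from $F_i$ into $H$, with weight $2^i$, if its level is $i$. Ignore duplicates. Set $M_{j+1}=L_H+\gamma_jI$.

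The output is the graph $H$ of stage $J$.

*Proof of Theorem 4.1.* Assume (2) at stage $j$, and write $R=R_j$. In the graph of Step 1, the effective resistance between the ends of $e$ is $b_e^\top M_j^{-1}b_e$, which lies in $[R(e)/3,\,2R(e)]$. Comparing the $\ell_2$ and $\ell_\infty$ norms gives, w.h.p.,
$$R(e)\le\rho(e)\le18D\,R(e).\tag{3}$$
Condition on the embeddings. Since $K_j\preceq2nI$, we have $R(e)\ge1/n$, so no level exceeds $\log_2n$.

For $S\subseteq N_u$, let $L_S$ be the Laplacian of the edges inside $S$. The matrix $K_j^{-1/2}L_SK_j^{-1/2}$ has eigenvalues in $[0,1]$ and rank at most $|S|$. Taking its trace,
$$\sum_{e\in E(G[S])}R(e)\le|S|.\tag{4}$$

We first show that Step 4 is fast. Let $(X,Y)$ be a pair produced for index $i$, and put $\kappa=144D\Lambda$. Every edge of $G$ between $X$ and $Y$ has $\rho(e)\ge r_i^2$, so $R(e)\ge2^{-i}/\kappa$ by (3). By (4) these edges form a $\kappa2^i$-sparse graph. Repeatedly removing a node of minimum degree orients this graph with out-degrees at most $2\kappa2^i$.

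The orientation does not depend on $F_i$. By the Chernoff bound, w.h.p. every node has at most $4\kappa$ out-edges in $F_i$. The graph to be listed is therefore $4\kappa$-sparse. Step 4 makes $O(\log^3n)$ applications of Lemma 4.3, each costing $\tilde O(\kappa\Delta)=\tilde O(\Delta/\varepsilon^2)$.

Next we show that Step 4 misses nothing. An edge of level $i$ has $\Lambda\rho(e)>2^{-i-1}$, so its ends differ by at least $2r_i$ in some coordinate. By Lemma 4.4(2), it is listed if it belongs to $F_i$. Thus $H$ contains an edge of level $i$ exactly when that edge is in $F_i$.

Within one ego-net these events are independent, and by (3) their probabilities are at least $\min\{1,\Lambda R(e)\}$. So (1) holds w.h.p. Different ego-nets are dependent, but a union bound over them needs no independence. By (3) and (4), the expected size of $H$ is at most $2\Lambda\sum_e\rho(e)\le36D\Lambda d_u$, and the Chernoff bound gives the claimed size. In particular, the next Step 1 takes total time $\tilde O(m/\varepsilon^2)$.

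By (1), $\frac12K_j\preceq M_{j+1}\preceq\frac32K_j$. Since $K_{j+1}\preceq K_j\preceq2K_{j+1}$, (2) holds at the next stage.

At stage $J$, both $L$ and $L_H$ vanish on $\ker L$, because $H$ is a subgraph. On the orthogonal complement $K_J\preceq2L$, because $\gamma_J\le n^{-2}$. Hence (1) says that $H$ is an $\varepsilon$-sparsifier.

For the converse, an edge $uv$ lies in a triangle if and only if $v$ is not isolated in $G_u$. This holds if and only if $v$ is not isolated in $H_u$. □

**Other induced subgraphs.** Given any $n$ subsets of $V$, add a new node adjacent to each subset. Theorem 4.1 then sparsifies all $n$ induced subgraphs in time $\tilde O(n^\omega/\varepsilon^2)$.

### 4.3 Faster ego-splitting

**Corollary 4.5.** *The following persona graphs can be computed w.h.p.*

1. *In time $\tilde O(\Delta/\varepsilon^2)$, the one obtained by running any near-linear-time weighted algorithm $\mathcal A^\ell$ on the graphs $H_u$. Every node set has the same conductance in $H_u$ as in $G_u$, up to a factor $(1+\varepsilon)/(1-\varepsilon)$.*
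2. *In time $k^2\Delta\,n^{o(1)}$, exactly the one in which two nodes of $G_u$ share a part when no cut of $G_u$ with fewer than $k$ edges separates them.*
3. *In time $\tilde O(\Delta)$, the one given by the Pivot algorithm, whose expected Potts energy in each ego-net is at most $3\max\{\alpha,1/\alpha\}$ times the minimum.*

*Proof.* Item (1) is immediate.

For (2), take $\varepsilon=1/(4k)$. A cut has fewer than $k$ edges in $G_u$ exactly when its weight in $H_u$ is below $k-\frac12$. The parts can be read from a Gomory–Hu tree of $H_u$, which is computable in almost-linear time for polynomially bounded integer weights [2].

For (3), recall that Pivot scans the nodes in random order. Each node that is still unclustered forms a cluster with its unclustered neighbors. This is a 3-approximation in expectation for $\alpha=1$ [5], which gives the stated ratio. We scan in doubling windows, adapting an argument from [4].

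If an unclustered node has more than $a$ unclustered neighbors, the next position of the order clusters it with probability at least $a/d_u$. So after $t$ positions, w.h.p. every unclustered node has $O(d_u\log n/t)$ unclustered neighbors. The rest of the order is uniform, so w.h.p. only $O(\log n)$ of these occupy positions $t+1,\dots,2t$.

Apply Lemma 4.2 with $F=E$, $k=O(\log n)$, and $X_u$ the unclustered nodes in those positions. It returns all edges between $X_u$ and the unclustered nodes, which suffices to run Pivot through the window. The first position is a window by itself, and there are $O(\log n)$ windows. □

For constant $\varepsilon$ and $k$, the whole framework thus takes work $O(m^{1.407})+T_g(m)$, where $T_g$ is the cost of $\mathcal A^g$.

## 5 HARDNESS OF LABEL PROPAGATION

**The dynamics.** Fix $\alpha>0$; the experiments in [10] use $\alpha=0.1$. The process $\mathrm{LP}_\alpha$ starts with every node alone in its cluster. A *sweep* visits every node once. The *score* of a cluster $C$ for the visited node $x$ is the number of neighbors of $x$ in $C$, minus $\alpha$ times the number of its non-neighbors in $C\setminus\{x\}$. An empty cluster, of score 0, is always available. The node stays if its own cluster has maximum score, and otherwise moves to a cluster of maximum score. Each move lowers the Potts energy. We identify a cluster with its label, so it keeps its identity as nodes come and go.

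The first sweep of each ego-net uses a uniformly random order. These orders may be independent, or all induced by one random order of $V$. An *execution* makes at least two sweeps. Everything else is arbitrary: the tie-breaking, the later orders and the number of sweeps.

An algorithm *simulates* $\mathrm{LP}_\alpha$ if, on every graph, its output can be coupled with the first-sweep orders so that with probability at least $2/3$ it is the persona graph of some execution with those orders. The algorithm need not perform the sweeps.

In the *Orthogonal Vectors* problem (OV) we are given two sets of $N$ vectors in $\{0,1\}^d$, and ask whether a vector of the first is orthogonal to a vector of the second. The OV hypothesis says that there is no $\eta>0$ such that, for every constant $c$, the case $d=c\log N$ is solvable in randomized time $O(N^{2-\eta})$. It follows from the randomized Strong Exponential Time Hypothesis [22].

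**Theorem 5.1.** *Fix $\alpha>0$ and $0<\eta\le1$. If $\mathrm{LP}_\alpha$ can be simulated in time $O(n^{3-\eta})$ on $n$-node graphs, then for every constant $c$, OV in dimension $c\log N$ is solvable in randomized time $N^{2-\eta/2+o(1)}$. In particular, under the OV hypothesis no simulation runs in time $O(m^{3/2-\eta/2})$.*

The exponent is tight for polylogarithmically many sweeps, since a sweep takes near-linear time on an ego-net that has been written down.

### 5.1 Proof of the lower bound

Pad the instance with duplicate vectors so that $N=n^2$, and split the second set into $n$ groups of size $n$. It suffices to solve one subproblem in time $n^{3-\eta+o(1)}$. Its vectors are $a_{u,j}$ and $b_v$, for $u,j,v\in[n]$.

Throughout, $\alpha$ and $c$ are constants and $n$ is large. Put $\lambda=\log_2n$ and $\beta=\alpha/(1+\alpha)$, and set
$$T=\lceil\sqrt d\,\rceil,\quad \tau=2T,\quad s=\lceil\lambda^{0.8}\rceil,\quad \theta=2^{-s},\quad h=\lceil2s+\alpha+\tau/\beta\rceil+3.$$
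Let $q$ be the least prime greater than $3s\tau/\beta+\alpha(h+1)$. Then $\tau=O(\lambda^{0.5})$, $h=O(\lambda^{0.8})$ and $q=O(\lambda^{1.3})$.

We begin with the gap construction of [1, 3], with a proof for completeness.

**Lemma 5.2.** *There are sets $U$ and $\mathcal M$ of size $n^{o(1)}$, and subsets $P(a),Q_\mu(b)\subseteq U$ for $a,b\in\{0,1\}^d$ and $\mu\in\mathcal M$, each computable in time $n^{o(1)}$, such that:*

1. *$|P(a)|=q$;*
2. *either $P(a)\subseteq Q_\mu(b)$ or $|P(a)\cap Q_\mu(b)|\le\tau$;*
3. *$a$ and $b$ are orthogonal if and only if $P(a)\subseteq Q_\mu(b)$ for some $\mu$.*

*Proof.* Pad $a$ and $b$ with zeros to $T\times T$ arrays. Let $a_i,b_i\in\mathbb F_q[x]$ have degree less than $T$ and interpolate their $i$-th rows at $1,\dots,T$. Since $q>T$, the vectors are orthogonal exactly when $\Phi=\sum_ia_ib_i$ vanishes at $1,\dots,T$.

Let $\mathcal M$ consist of the polynomials of degree at most $2T-2$ that vanish at these points. Put $U=\mathbb F_q\times\mathbb F_q^T$ and
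$$P(a)=\{(x,a_1(x),\dots,a_T(x)):x\in\mathbb F_q\},\qquad Q_\mu(b)=\Big\{(x,y):\sum_iy_ib_i(x)=\mu(x)\Big\}.$$
The intersection has one element for each root of $\Phi-\mu$, which gives (2) and (3). Both $|U|$ and $|\mathcal M|$ are at most $q^{2T}=n^{o(1)}$. □

**The graph.** Fix $\mu\in\mathcal M$ and a bipartite graph $\Gamma\subseteq[n]\times[n]$. We build a graph $G(\mu,\Gamma)$ on $n^{1+o(1)}$ nodes.

- For each $j\in[n]$ there is a copy $U_j$ of $U$, a *core* $I_j$ of $h$ nodes, and a *seed* $\sigma_j$. The set $U_j\cup I_j$ is a clique, and $\sigma_j$ is adjacent to all of $I_j$.
- There are $n$ *query* nodes. If $(v,j)\in\Gamma$, query $v$ is adjacent to the copy of $Q_\mu(b_v)$ in $U_j$.
- There are $n$ *ego* nodes. Ego $u$ is adjacent to all queries, cores and seeds, and to the copy of $P(a_{u,j})$ in $U_j$ for every $j$.

There are no other edges. Fix an ego $u$, and write $P_j$ for its copy of $P(a_{u,j})$. Its ego-net consists of the queries and the *blocks* $B_j=\{\sigma_j\}\cup I_j\cup P_j$. No edge joins two queries or two different blocks.

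Call $(v,j)$ a *match* if $P(a_{u,j})\subseteq Q_\mu(b_v)$. If $(v,j)\notin\Gamma$, query $v$ has no neighbor in $B_j$. If $(v,j)\in\Gamma$, it is adjacent to all of $P_j$ in case of a match, and to at most $\tau$ nodes of $B_j$ otherwise.

We want a query to end up with its matching block. The danger is that queries have far more neighbors than a block has nodes, so they might gather fragments of many blocks into one large cluster. The role of $\Gamma$ is to prevent this. Call $\Gamma$ *scattered* if every set of at most $5s/\beta$ of its nodes spans fewer than $\beta s^2/(4\tau)$ edges.

A node only moves to a cluster of nonnegative score. Therefore:

$(*)$ *A node that joins a cluster $C$ has at least $\beta|C|$ neighbors in $C$.*

**Lemma 5.3.** *Suppose that $\Gamma$ is scattered and contains exactly one match $(v^*,j^*)$. Then at all times, whatever the orders, every cluster contains fewer than $2s$ queries and meets at most $3s/\beta$ blocks.*

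*Proof.* Say that a query *enters* $C$ when it joins $C$. Say that a block enters $C$ when one of its nodes joins while $C$ is disjoint from that block. In the second case, all neighbors of the joining node in $C$ are queries. So as long as $C$ has fewer than $2s$ queries, $(*)$ allows a block to enter only when $|C|\le2s/\beta$. Hence $C$ meets at most $2s/\beta+1\le3s/\beta$ blocks, and it suffices to prove the bound on queries.

Consider the first time that some cluster $C$ has $2s$ queries. Let $t_0$ be the last earlier time at which it had exactly $s$. Between these times $|C|\ge s$, and at least $s$ distinct queries enter. Follow the process from $t_0$ only until $s$ distinct nodes of $\Gamma$ (queries or blocks) have entered. Let $Y$ consist of those $s$ nodes and the nodes of $\Gamma$ represented in $C$ at time $t_0$. Then $|Y|\le2s+3s/\beta\le5s/\beta$.

By $(*)$, each entering block is adjacent in $\Gamma$ to at least $\beta s$ queries of $Y$. Each entering query other than $v^*$ has at least $\beta s$ neighbors in $C$, and at most $\tau$ in any one block. It is therefore adjacent in $\Gamma$ to at least $\beta s/\tau$ blocks of $Y$. So $Y$ spans at least $(s-1)\beta s/(2\tau)\ge\beta s^2/(4\tau)$ edges, a contradiction. □

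Let $\mathcal E$ be the event that, among the nodes of $B_{j^*}$, the first sweep visits the seed first, then the whole core, and then $P_{j^*}$. Other nodes may be interleaved in any way. We have
$$\mathbb P[\mathcal E]\ge(1+h+q)^{-(h+1)}=n^{-o(1)}.$$

**Lemma 5.4.** *Under the hypotheses of Lemma 5.3, if $\mathcal E$ occurs, then every execution ends with $v^*$ in a cluster that meets $B_{j^*}$ and no other block.*

*Proof.* Write $\sigma,I,P$ for the three parts of $B_{j^*}$. In the ego-net, the nodes of $\{\sigma\}\cup I$ have no neighbors outside the block. So by $(*)$, no outside node joins a nonempty cluster contained in $\{\sigma\}\cup I$.

In particular, these nodes are all singletons when $\sigma$ is first visited. Then $\sigma$ joins a core node, forming a cluster $C^*$. Until its first visit, each node of $P$ keeps its own label. Hence, while the core is being visited, every cluster other than $C^*$ has score at most 1 for a core node. The score of $C^*$ is at least 1 for the core node already in it, and at least 2 for the others. So $C^*=\{\sigma\}\cup I$ before any node of $P$ is visited.

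We claim that from then on:

- $C^*\subseteq B_{j^*}\cup\{v^*\}$;
- $C^*$ contains $I$ and every node of $P$ that has been visited.

Assume this holds before some visit. Then every other cluster contains at most one node of $P$. A node outside $B_{j^*}\cup\{v^*\}$ has at most $\tau<\beta h$ neighbors in $C^*$, so by $(*)$ it cannot join.

For a node of $I\cup P$, the score of $C^*$ is at least $h-1-\alpha\ge2s+2$. Any other cluster has score at most 2 for a node of $I$. By Lemma 5.3, it has score at most $2s+1$ for a node of $P$. So a visited node of $I\cup P$ joins $C^*$ or stays there. Moves of $\sigma$ and $v^*$ do not affect the claim, which is thus proved.

After the first sweep, $P\subseteq C^*$. The score of $C^*$ for $v^*$ is then at least $q-\alpha(h+1)>3s\tau/\beta$. Any other cluster meets at most $3s/\beta$ blocks, and contains at most $\tau$ neighbors of $v^*$ from each. So $v^*$ is in $C^*$ after its second visit and never leaves. □

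*Proof of Theorem 5.1.* For every $\mu\in\mathcal M$ and every $0\le i\le\lceil2\lambda\rceil$, take $r=n^{o(1)}$ independent copies of $G(\mu,\Gamma)$, with $r$ fixed below. In each copy, $\Gamma$ contains every pair independently with probability $p=\theta2^{-i}$. Run the simulation on the disjoint union of all copies, which has $n^{1+o(1)}$ nodes.

Then go through every copy, ego $u$ and query $v$. If the cluster of $v$ in the ego-net of $u$ meets exactly one block $B_j$, test whether $a_{u,j}$ and $b_v$ are orthogonal. The total time is $n^{3-\eta+o(1)}$, and no false pair is ever reported.

Suppose an orthogonal pair exists. By Lemma 5.2, some $\mu$ and $u$ have $w\ge1$ matches. Choose $i$ with $2^{i-1}<w\le2^i$. Then $\Gamma$ contains exactly one match with probability
$$wp(1-p)^{w-1}\ge\tfrac\theta2(1-\theta)\ge\theta/3.$$
With $z=\lfloor5s/\beta\rfloor$, a union bound over node sets and edge sets shows that $\Gamma$ fails to be scattered with probability at most
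$$(2n)^z\,2^{z^2}\,\theta^{\beta s^2/(4\tau)}=2^{O(\lambda^{1.8})-\Omega(\lambda^{1.9})}\le\theta/12.$$

So each copy with this $\mu$ and $i$ meets the hypotheses of Lemma 5.4, including $\mathcal E$, with probability at least $\frac\theta4(1+h+q)^{-(h+1)}=n^{-o(1)}$. Disjoint copies have independent orders. For a suitable $r=n^{o(1)}$, some copy meets the hypotheses with probability at least $0.9$.

The simulation fails with probability at most $1/3$. By Lemma 5.4 we therefore find an orthogonal pair with probability more than $1/2$. The $n$ subproblems take time $n^{4-\eta+o(1)}=N^{2-\eta/2+o(1)}$ in all. □

**Remarks about the hypotheses.** The 3SUM and APSP hypotheses were recently refuted [6]. We use neither, and the reduction in Theorem 5.1 is unconditional. The theorem concerns whole ego-nets. The implementation in [10] keeps at most 2000 neighbors per node, which avoids the cost by changing the output.

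## 6 CONCLUSIONS AND FUTURE WORK

Ego-splitting does not have to build the ego-nets. Approximating all their cuts and spectra costs, up to logarithmic factors, the same as finding the edges that lie in triangles. Under the OV hypothesis, however, Potts label propagation costs as much in the worst case as listing the triangles.

Our bounds concern asymptotic work, and we report no experiments. The speedup relies on fast matrix multiplication, and the algorithm uses polylogarithmically many adaptive rounds where [10] uses a constant number of MapReduce rounds. It would be useful to remove this adaptivity. Our lower bound also needs $\alpha>0$. We do not know whether plain label propagation, with $\alpha=0$ and a random order, can be simulated on all ego-nets in truly subcubic time.

## REFERENCES

[1] S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.

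[2] A. Abboud, J. Li, D. Panigrahi, and T. Saranurak. All-pairs max-flow is no harder than single-pair max-flow: Gomory–Hu trees in almost-linear time. In *FOCS*, 2023.

[3] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *FOCS*, 2017.

[4] K. J. Ahn, G. Cormode, S. Guha, A. McGregor, and A. Wirth. Correlation clustering in data streams. In *ICML*, 2015.

[5] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

[6] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[7] N. Alon, R. Yuster, and U. Zwick. Finding and counting given length cycles. *Algorithmica*, 1997.

[8] A. Auza and T. Lee. On the query complexity of connectivity with global queries. arXiv:2109.02115, 2021.

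[9] A. Epasto, S. Lattanzi, V. Mirrokni, I. O. Sebe, A. Taei, and S. Verma. Ego-net community mining applied to friend suggestion. *VLDB*, 2015.

[10] A. Epasto, S. Lattanzi, and R. Paes Leme. Ego-splitting framework: from non-overlapping to overlapping clusters. In *KDD*, 2017.

[11] A. Jambulapati, J. Li, and K. Tian. Radial isotropic position via an implicit Newton's method. arXiv:2504.05687, 2025.

[12] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. In *FOCS*, 2014.

[13] M. Kapralov, N. Nouri, A. Sidford, and J. Tardos. Dynamic streaming spectral sparsification in nearly linear time and space. arXiv:1903.12150, 2019.

[14] D. Kratsch and J. Spinrad. Between $O(nm)$ and $O(n^\alpha)$. *SIAM J. Comput.*, 2006.

[15] M. Li, G. L. Miller, and R. Peng. Iterative row sampling. In *FOCS*, 2013.

[16] J. Nogler, A. Totschnig, and V. Vassilevska Williams. Asteroidal triples and friends in (likely necessary) matrix multiplication time. arXiv:2610.22133, 2026.

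[17] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[18] P. Ronhovde and Z. Nussinov. Local resolution-limit-free Potts model for community detection. *Phys. Rev. E*, 2010.

[19] R. Seidel. On the all-pairs-shortest-path problem in unweighted undirected graphs. *J. Comput. Syst. Sci.*, 1995.

[20] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[22] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.
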